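\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Hen}{\mathbb{H}}
\newcommand{\Imu}{\mathbb{I}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mtn}{M_{\mathrm{total}}}
\newcommand{\Mwtn}{M_{\mathrm{worst}}}
\newcommand{\Mt}{M_{\mathrm{total}}^{*}}
\newcommand{\Mwt}{M_{\mathrm{worst}}^{*}}
\newcommand{\Lm}{L_{\max}}
\newcommand{\Lb}{\bar{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Distributed Computing with Many Small Heterogeneous Links:
The Worst-Case Computation Load and the Load Tradeoff to Second Order}
\author{Claude}
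\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a MapReduce system with $K$ nodes and $N$ files in which Node~$k$ may
broadcast at most $L_k$ units of data. Let $L=\sum_kL_k$ and $\Lm=\max_kL_k$.
We assume that the number of files is large and that every link is small, in
the sense that $\eps=(\Lm/N)(1+N/L)^2$ is small. The links are otherwise
arbitrary. The minimum worst-case computation load is shown to be
$N(N+\Delta)/(N+L)$, up to an error $O(\eps^{1/4})\Lm$ in $\Delta$, where
$\Delta$ is the maximum of
$\sum_{i,j}z_iz_j\max\{L_i,L_j\}-L\sum_jz_j^2$ over probability vectors $z$.
With the same accuracy per node, we determine the entire tradeoff between the
total and the worst-case computation loads. We also show that one eigenvalue
inequality decides, to this accuracy, which nearly balanced load vectors are
achievable. When some nodes are silent and the others have equal links, the
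formula is a lower bound with no error term and no condition on $\eps$, and it
is attained in an infinite family of systems. The scheme draws file placements
and multicast groups from two coupled urns. The converse holds for arbitrary
shuffling codes and uses a quadratic potential on a polymatroid.
\end{abstract}

\section{Introduction}

In MapReduce \cite{DG}, nodes map their files to intermediate values, shuffle
these values, and reduce them to the outputs. Li, Maddah-Ali, Yu and Avestimehr
\cite{LMYA} found the optimal way to trade repeated Map computations for coded
shuffling when only the total computation and the total communication are
counted.

Shakya, Li and Chen \cite{SLC} gave each node its own communication constraint
$L_k$. They asked for the minimum total computation load $\Mt$, which measures
resources, and the minimum worst-case computation load $\Mwt$, which measures
latency. They found $\Mwt$ for two nodes, for three nodes under certain
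conditions, and for general $K$ when the links are extremely weak or extremely
strong. They also discovered three-node systems in which the two minima are
incompatible. Two questions remained: what is $\Mwt$ for a general collection
of links, and what is the tradeoff between the two loads?

The bound of \cite{LMYA} gives an average load of at least $N^2/(N+L)$, where
$L=\sum_kL_k$. It cannot distinguish equal links from unequal ones. The
difference is that a node can only transmit values of files that it has mapped.
In a symmetric scheme this costs Node~$k$ about $NL_k/(N+L)$ files more than a
silent node. Both questions ask how far this unequal burden can be moved to
other nodes, and at what price. An answer must therefore have an error much
smaller than $N\Lm/(N+L)$, where $\Lm=\max_kL_k$. A constant-factor
approximation is too coarse for this purpose.

This work answers both questions to that accuracy, when the number of files is
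large and $\eps=(\Lm/N)(1+N/L)^2$ is small. For example, $\eps\to0$ if $L/N$ is
fixed and no node owns a constant fraction of the total link capacity. We prove
that
\begin{equation}\label{eq:intro}
\Mwt=\frac{N}{N+L}\Big(N+\max_z\Big\{\sum_{i,j}z_iz_j\max\{L_i,L_j\}
-L\sum_jz_j^2\Big\}+O(\eps^{1/4})\Lm\Big),
\end{equation}
where $z$ ranges over probability vectors and the implied constant is absolute.
Replacing each $L_k$ inside the double sum by $\max\{L_k,t\}$, and varying $t$,
traces out the optimal tradeoff to the same accuracy. Behind both results is an
eigenvalue criterion for the achievability of nearly balanced load vectors.

The formula is also exact in infinitely many finite systems, including systems
in which $\eps$ is not small. Table~\ref{tb:intro} lists three of them. For
general links we do not obtain the exact value at finite $K$, and
\eqref{eq:intro} does not cover links that are comparable to $N$.

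\begin{table}[h]
\centering
\caption{Worst-case loads divided by $N$, for $J$ nodes with equal links and
$K-J$ silent nodes. The last column is the symmetric scheme of minimum total
load.}\label{tb:intro}
\begin{tabular}{ccccccc}
\toprule
Case & $K$ & $J$ & $L/N$ & Bound of \cite{LMYA} & Optimum (Theorem~\ref{thm:silent}) & Symmetric scheme\\
\midrule
$A$ & 6  & 3 & 1 & $1/2$ & $5/9$   & $3/5$\\
$B$ & 12 & 4 & 1 & $1/2$ & $11/20$ & $13/22$\\
$C$ & 12 & 4 & 2 & $1/3$ & $2/5$   & $5/11$\\
\bottomrule
\end{tabular}
\end{table}

Most other work on heterogeneous systems fixes unequal storage sizes and
minimizes the sum of the transmissions. Kiamari, Wang and Avestimehr \cite{KWA}
solved that problem for three nodes. In its caching version, Ibrahim, Zewail
and Yener \cite{IZYd2d} also settled small total storage, large total storage,
and a range in which heterogeneity costs nothing. Schemes with constant-factor
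guarantees under particular Reduce assignments appear in \cite{XT,WCJ}. Caching
with silent users is studied in \cite{TS,UNR}; the scheme of \cite{UNR} uses
coded storage and is proved optimal for large caches.

Our scheme lets each sender act as a caching server \cite{MN} for its own batch
of files, as in \cite{JCM,SLC,XT}. It also lets a value travel in a multicast
group that omits some of the nodes that know it. That idea is due to
\cite{IZY,IZYd2d}, where it leads to a linear program with exponentially many
variables. Our contribution is an explicit solution, obtained from urns, and a
converse that matches it to the above accuracy.

Converses in this area usually average the acyclic index coding bound
\cite{BBJK} over orderings of the nodes \cite{WTP,YMA,IZY}, or use the
recursion of \cite{LMYA}. Submodularity is known to give stronger bounds in
index coding \cite{BKL,LS}. We apply it through the Lov\'asz extension
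\cite{Lov} to a sequence of quadratic weights. The acyclic bound enters the
proof of \eqref{eq:intro} only to show that most files are evenly spread.

Section~\ref{sec:system} gives the model, Section~\ref{sec:main} the results,
and Section~\ref{sec:examples} two examples. The proofs occupy
Sections~\ref{sec:phi}--\ref{sec:tradeoff}, and Section~\ref{sec:conclusion}
concludes. We write $[i:j]=\{i,\dots,j\}$ and $x^+=\max\{x,0\}$. For a vector
$z$ and a set $\Sc$ of nodes, $z(\Sc)=\sum_{j\in\Sc}z_j$,
$\Sc_{\le j}=\Sc\cap[1:j]$ and $\Sc_{<j}=\Sc\cap[1:j-1]$. Entropy and mutual
information are $\Hen$ and $\Imu$, and $\oplus$ is bitwise XOR. Constants in
$O(\cdot)$ are absolute unless stated otherwise.

\section{System model}\label{sec:system}

We use the model of \cite{SLC}. There are $K\ge2$ nodes, $N$ files and $Q$
output functions. The functions are partitioned into $K$ sets of size $Q/K$, one
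for each node. File $n$ has intermediate values $a_{q,n}\in\mathbb{F}_2^B$,
$q\in[1:Q]$, and all these values are independent and uniform.

\textbf{\emph{Map phase}}: Node~$k$ is assigned $M_k$ files and computes all
their intermediate values. Every file is assigned to at least one node.

\textbf{\emph{Shuffle phase}}: Node~$k$ broadcasts a message $x_k$, which is an
arbitrary function of the values that it has computed for the other nodes. The
constraint is
\[
\Hen(x_k)\le L_k\cdot QB/K .
\]
We put $L=\sum_kL_k$ and $\Lm=\max_kL_k$, and assume $L>0$.

\textbf{\emph{Reduce phase}}: From the messages and its local values, each node
must recover all intermediate values of its own functions.

The total and worst-case computation loads of a scheme are $\Mtn=\sum_kM_k$ and
$\Mwtn=\max_kM_k$. To remove divisibility effects, we let the number of files
grow while the ratios $L_k/N$ stay fixed. The $L_k$ may then be any nonnegative
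real numbers.

\begin{definition}\label{def:ach}
A real vector $(M_1,\dots,M_K)$ is \emph{achievable} if, for every $\eta>0$ and
all sufficiently large integers $T$, there is a scheme with $TN$ files,
constraints $TL_k$, and loads at most $T(M_k+\eta)$. The minima of $\sum_kM_k$
and of $\max_kM_k$ over achievable vectors are denoted by $\Mt$ and $\Mwt$.
\end{definition}

The limit is needed only for achievability. Every converse below is proved for
each individual scheme, with any $N$, $Q$ and $B$. It passes to achievable
vectors by scaling and taking limits.

\section{Main results}\label{sec:main}

For $D\in\mathbb{R}^K$ and a probability vector $z\in\mathbb{R}^K$, define
\begin{equation}\label{eq:phi}
F(D,z)=\sum_{i,j}z_iz_j\max\{D_i,D_j\}-L\sum_jz_j^2,
\qquad \Phi(D)=\max_zF(D,z).
\end{equation}
Both functions are nondecreasing in $D$. Adding a constant to every $D_k$ adds
that constant to them. The next lemma, proved in Section~\ref{sec:phi},
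evaluates $\Phi$ by one backward recursion and a normalization.

\begin{lemma}\label{lm:phi}
Let $D_1\ge\dots\ge D_K$, let $z$ maximize $F(D,\cdot)$, and put
$Z_j=\sum_{i\ge j}z_i$. Then $z_1\ge\dots\ge z_K>0$ and
\begin{equation}\label{eq:kkt}
z_j-z_{j+1}=\frac{D_j-D_{j+1}}{L}Z_{j+1},\qquad
\Phi(D)=D_1-Lz_1,\qquad z_1\le\frac1K+\frac{D_1-D_K}{L}.
\end{equation}
Moreover, $\Phi(D)\le0$ if and only if the largest eigenvalue of the matrix
$[\max\{D_i,D_j\}]_{i,j}$ is at most $L$.
\end{lemma}

Fix any $\Lb\ge\Lm$ and set
\begin{equation}\label{eq:eps}
\eps=\frac{\Lb}{N}\Big(1+\frac NL\Big)^2,\qquad
e=C\eps^{1/4}\,\frac{N\Lb}{N+L}.
\end{equation}
There are absolute constants $C$ and $\eps_0>0$ for which
Theorems~\ref{thm:region}--\ref{thm:tradeoff} hold. We make no attempt to
optimize them. In terms of the nominal number $r=KN/(N+L)$ of copies of a file,
\[
\eps=\frac{\Lb}{L/K}\Big(\frac1r+\frac1{K-r}\Big).
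\]
For $\Lb=\Lm$, a small $\eps$ thus means that the peak-to-average ratio of the
links is small compared with both $r$ and $K-r$.

\subsection{The region of nearly balanced loads}

To a load vector we associate its \emph{relief vector} $D$, defined by
\begin{equation}\label{eq:relief}
M_k=\frac{N\,(N+L_k-D_k)}{N+L},\qquad k\in[1:K].
\end{equation}

\begin{theorem}[Load region]\label{thm:region}
Let $\eps\le\eps_0$, and let $(M_k)_k$ have relief vector
$D\in[-\Lb,\Lb]^K$. If
\begin{equation}\label{eq:eig}
\lambda_{\max}\big([\max\{D_i,D_j\}]_{i,j}\big)\le L,
\end{equation}
then $(M_k+e)_k$ is achievable with XOR coding. If \eqref{eq:eig} fails, then
$(M_k-e)_k$ is not achievable with any code.
\end{theorem}

\subsection{The worst-case computation load}

\begin{theorem}[Worst, general $K$]\label{thm:worst}
Let $\Lb=\Lm$, $\eps\le\eps_0$ and $\Delta=\Phi(L_1,\dots,L_K)$. Then
\[
\Big|\Mwt-\frac{N(N+\Delta)}{N+L}\Big|\le e .
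\]
\end{theorem}

Theorems~\ref{thm:region} and~\ref{thm:worst} are proved in
Sections~\ref{sec:ach} and~\ref{sec:converse}. Clearly $\Delta\le\Lm$. The
uniform choice of $z$ shows that $\Delta\ge0$, with strict inequality for
unequal links.

\subsection{Tradeoff between $\Mt$ and $\Mwt$}

For $t\in[0,\Lm]$, let
$\Delta(t)=\Phi(\max\{L_1,t\},\dots,\max\{L_K,t\})$, where the number $L$ in
\eqref{eq:phi} is unchanged. Define
\[
M_k(t)=\frac{N\big(N+\Delta(t)-(t-L_k)^+\big)}{N+L},\qquad
W(t)=\max_kM_k(t)=\frac{N(N+\Delta(t))}{N+L},
\]
and $\Sigma(t)=\sum_kM_k(t)$.

\begin{theorem}[$\Mt$ vs. $\Mwt$]\label{thm:tradeoff}
Let $\Lb=\Lm$ and $\eps\le\eps_0$. For every $t\in[0,\Lm]$, some achievable
vector satisfies
\[
\Mwtn\le W(t)+e,\qquad \Mtn\le\Sigma(t)+Ke .
\]
Conversely, for every achievable vector there is a $t\in[0,\Lm]$ such that
\[
\Mwtn\ge W(t)-e,\qquad \Mtn\ge\Sigma(t)-Ke .
\]
\end{theorem}

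The end $t=0$ gives Theorem~\ref{thm:worst}. At the other end,
$\Delta(\Lm)=\Lm-L/K$, and $\Sigma(\Lm)=KN^2/(N+L)$ is the bound of
\cite{LMYA}. The next corollary shows that the conflict found in \cite{SLC}
occurs for every nonconstant link profile, once the system is large.

\begin{corollary}\label{cor:conflict}
Fix $N$ and constraints $L_1,\dots,L_K$ that are not all equal. Replace each
Node~$k$ by $n$ nodes with constraint $L_k/n$. For all sufficiently large $n$,
no achievable vector attains both $\Mt$ and $\Mwt$.
\end{corollary}

Both statements are proved in Section~\ref{sec:tradeoff}.

\subsection{The case with silent nodes}

The last result has no error term and no assumption on $\eps$.

\begin{theorem}[Worst, silent nodes]\label{thm:silent}
Let $2\le J<K$. Suppose that $J$ active nodes have $L_k=L/J$ and that the other
nodes have $L_k=0$. Then $\Delta=\frac LJ\cdot\frac{K-J}{2K-J}$, and every
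scheme satisfies
\begin{equation}\label{eq:silent}
\Mwtn\ge\frac{N(N+\Delta)}{N+L}.
\end{equation}
Suppose also that $\rho=K/J$ is an integer dividing $J-1$, and that $mN/(N+L)$
is an integer, where $m=2J-1-(J-1)/\rho$. Then $\Mwt$ equals the right-hand
side of \eqref{eq:silent}.
\end{theorem}

The value of $\Delta$ is computed in Section~\ref{sec:ex2}. The scheme is in
Section~\ref{sec:achsilent} and the converse is in
Section~\ref{sec:convsilent}.

\section{Examples}\label{sec:examples}

\subsection{Example with ($L_1=L_2=L_3=9$, $L_4=L_5=L_6=0$, $N=27$, $Q=K=6$)}

Node~$k$ computes function $k$. Each of Nodes~$1,2,3$ is in charge of nine
files. We describe the batch of Node~$1$; the other two are symmetric.

\emph{File placement}: For $i\in\{2,3\}$ and $j\in\{4,5,6\}$, a file $u_{ij}$
is placed at Nodes~$1,i,j$. Three more files $v_4,v_5,v_6$ are placed at
Nodes~$1,4,5,6$.

\emph{Map phase}: Over the three batches, an active node maps $9+3+3=15$ files
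and a silent node maps $3\cdot5=15$ files.

\emph{Shuffle phase}: Node~$1$ sends the three signals
$a_{2,u_{3j}}\oplus a_{3,u_{2j}}$, $j\in\{4,5,6\}$, and the six signals
\[
a_{i,v_l}\oplus a_{j,u_{ij'}}\oplus a_{j',u_{ij}},\qquad
i\in\{2,3\},\quad\{j,j',l\}=\{4,5,6\},\quad j<j'.
\]

\emph{Reduce phase}: Each receiver of a signal knows the other terms in it, and
every missing value of the batch occurs in one signal.

Thus $\Mwtn=15=5N/9$, which is optimal by \eqref{eq:silent}. Here the cut-set
bound of \cite{SLC} gives $5N/12$, and the bound of \cite{LMYA} gives $N/2$.
The scheme exchanges one copy at an active node for two copies at silent nodes.
In general, the ratios $z_i/z_j$ in Lemma~\ref{lm:phi} serve as these exchange
rates.

\subsection{Example of a tradeoff curve}\label{sec:ex2}

Take the links of Theorem~\ref{thm:silent}, with the active nodes first. By
\eqref{eq:kkt}, the maximizer for $\Delta(t)$ takes two values, with
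$z_1/z_K=1+(1-t/\Lm)(K-J)/J$. Hence
\[
\Delta(t)=\Lm\,\frac{K-J}{J+(2-t/\Lm)(K-J)},
\]
and $t=0$ gives the value stated in Theorem~\ref{thm:silent}. If half of the
nodes are silent, moving from $t=\Lm$ to $t=0$ lowers $\Delta(t)$ from $\Lm/2$
to $\Lm/3$. The total load $\Sigma(t)$ then grows by $\frac23NL/(N+L)$ files.

\section{Proof of Lemma~\ref{lm:phi}}\label{sec:phi}

Let $G=[\max\{D_i,D_j\}]_{i,j}$. At a maximizer, the numbers $(Gz)_j-Lz_j$
equal a common constant on the support of $z$ and do not exceed it elsewhere.
Averaging with weights $z_j$ shows that the constant is $\Phi(D)$.

If $j^*$ is the last index in the support, then
$\sum_iz_iD_i=(Gz)_{j^*}>\Phi(D)$. Every $j$ satisfies
$(Gz)_j\ge\sum_iz_iD_i$, so every $j$ is in the support. Therefore
\begin{equation}\label{eq:stat}
(Gz)_j-Lz_j=\Phi(D),\qquad j\in[1:K].
\end{equation}
We have $(Gz)_j-(Gz)_{j+1}=(D_j-D_{j+1})Z_{j+1}$ and $(Gz)_1=D_1$, which give
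the two identities in \eqref{eq:kkt}. The first identity implies that $z$ is
nonincreasing. Summing it and using $z_K\le1/K$ gives the bound on $z_1$.

If $\lambda_{\max}(G)\le L$, then clearly $\Phi(D)\le0$. For the other
direction, write any $x\in\mathbb{R}^K$ as $\alpha z+u$ with $\sum_ju_j=0$.
Since $G_{ij}=D_1-\int_{D_K}^{D_1}\one[D_i\le t]\one[D_j\le t]\,dt$, we have
$u^{\mathsf T}Gu\le0$. By \eqref{eq:stat},
\[
x^{\mathsf T}(G-LI)x=\alpha^2\Phi(D)+u^{\mathsf T}(G-LI)u\le\alpha^2\Phi(D).
\]
Hence $\Phi(D)\le0$ implies $\lambda_{\max}(G)\le L$. \qed

\section{Achievability for the $K$-node system}\label{sec:ach}

From now on we use the normalized parameters
\[
\ell_k=\frac{L_k}N,\quad \ell=\frac LN,\quad h=\frac N{N+L},\quad b=1-h,\quad
\sigma=\frac{\Lb}L,\quad s=\frac{\Lb}{N+L},\quad\kappa=\eps^{1/4}.
\]
They satisfy
\begin{equation}\label{eq:rel}
b=h\ell,\qquad s=b\sigma,\qquad\sigma=\eps hb,\qquad h\ell_k\le s,\qquad
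1/K\le\sigma .
\end{equation}

\subsection{File placement and shuffling from templates}

A \emph{template} on a set of nodes consists of a probability distribution $p$
and nonnegative weights $g$, both on subsets of that set, with the following
property. For each node $j$ there is a nonnegative array $\pi_j(\Sc,\Ac)$,
supported on pairs with $j\in\Sc$, $j\notin\Ac$ and
$\Sc\setminus\{j\}\subseteq\Ac$, such that
\begin{equation}\label{eq:match}
\sum_{\Ac}\pi_j(\Sc,\Ac)=g(\Sc)\ \text{ if }j\in\Sc,\qquad
\sum_{\Sc}\pi_j(\Sc,\Ac)=p(\Ac)\ \text{ if }j\notin\Ac .
\end{equation}
The \emph{cost} of the template is $\sum_\Sc g(\Sc)$, and its \emph{miss
probabilities} are $\beta_j=\sum_{\Ac\not\ni j}p(\Ac)$. Templates are
essentially the feasible points of the program in \cite{IZY}. Deleting one node
from all the sets gives a template on the remaining nodes, with the same cost
and miss probabilities.

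\begin{lemma}\label{lm:scheme}
Suppose that each $k$ with $L_k>0$ has a template on $[1:K]\setminus\{k\}$ with
cost $\ell$ and miss probabilities $\beta_j^{(k)}$. Then the following loads
are achievable:
\[
M_j=N\Big(1-\sum_{k\ne j}\frac{L_k}{L}\beta_j^{(k)}\Big),\qquad j\in[1:K].
\]
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$ and put $N_k=(1-\eta)TNL_k/L$. For each sender $k$ and each
$\Ac$, place $\lfloor N_kp(\Ac)\rfloor$ files at the nodes of $\Ac\cup\{k\}$.
Place all remaining files at every node. There are at most $\eta TN+K2^K$ of
them.

For each $j\notin\Ac\cup\{k\}$, split the files of type $(k,\Ac)$ into pieces
indexed by $\Sc$, of sizes at most $\lceil N_k\pi_j(\Sc,\Ac)\rceil$. For each
$\Sc$ and $j\in\Sc$, Node~$k$ concatenates the values that Node~$j$ needs from
its pieces with index $\Sc$. It broadcasts the XOR of these $|\Sc|$ strings,
padded with zeros. Since $\Sc\setminus\{j\}\subseteq\Ac$, each member of $\Sc$
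knows all strings except its own, and so it decodes.

By \eqref{eq:match}, Node~$k$ sends at most
$N_k\ell+4^K=(1-\eta)TL_k+4^K$ units of $QB/K$ bits. This is at most $TL_k$ for
large $T$. Letting $\eta\to0$ gives the stated loads.
\end{proof}

\subsection{The urn template}

\begin{lemma}\label{lm:urn}
Let $m_1,\dots,m_{K'}\ge2$ be integers with $m_{j+1}\ge m_j-1$. There is a
template on $[1:K']$ with cost $\ell$ whose miss probabilities satisfy
\begin{equation}\label{eq:beta}
\beta_1\Big(1-\frac1{m_1}\Big)=b-\theta_1,\qquad
\beta_{j+1}\Big(1-\frac1{m_{j+1}}\Big)=\beta_j\Big(1-\frac1{m_j-1}\Big)-\theta_{j+1},
\end{equation}
where $0\le\theta_j\le1/(4hm_j^2)$. Moreover, $\theta_1=0$ if $hm_1$ is an
integer, and $\theta_{j+1}=0$ if $m_j-1$ divides $m_{j+1}$.
\end{lemma}

\begin{proof}
We define a \emph{file process} and a \emph{signal process}. Each visits the
nodes in order and selects some of them. Its state $\xi\in[0,1]$ is the
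fraction of white balls in an urn. At Node~$j$, write $m=m_j$, and let
$R(y)=(1-|y-m\xi|)^+$, $y\in[0:m]$, be the law of the unbiased rounding of
$m\xi$. The processes act as follows.
\begin{enumerate}
\item \emph{Resize.} The file process chooses $Y=y$ with probability
$R(y)y/(m\xi)$. The signal process chooses $Y=y$ with probability
$R(y)(m-y)/(m-m\xi)$.
\item \emph{Draw.} The file process selects Node~$j$ with probability
$(Y-1)/(m-1)$. The signal process selects it with probability $Y/(m-1)$.
\item \emph{Update.} The new state is $(Y-1)/(m-1)$ if Node~$j$ was selected,
and $Y/(m-1)$ otherwise.
\end{enumerate}
The file process preserves $\xi>0$, and the signal process preserves $\xi<1$.

Start the processes at Node~$j$ in state $\xi$. Let $P_j^\xi$ be $\xi$ times
the law of the set selected by the file process. Let $G_j^\xi$ be $1-\xi$ times
the corresponding law for the signal process. We put $P_j^0=G_j^1=0$. Direct
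substitution shows that $\Psi=P$ and $\Psi=G$ satisfy the same recursion,
\begin{equation}\label{eq:recursion}
\Psi_j^\xi=\sum_yR(y)\Big[\frac ym\,\big(j\text{ in}\big)\otimes\Psi_{j+1}^{(y-1)/(m-1)}
+\frac{m-y}m\,\big(j\text{ out}\big)\otimes\Psi_{j+1}^{y/(m-1)}\Big].
\end{equation}
Here $(j\text{ in})\otimes$ adds $j$ to each set, $(j\text{ out})\otimes$
leaves each set unchanged, and terms with coefficient zero are omitted. We take
$p=P_1^h/h$ and $g=G_1^h/h$. The cost is $(1-h)/h=\ell$.

\emph{Existence of the arrays.} We show by backward induction on $j$ that each
pair $(P_j^\xi,G_j^\xi)$ has arrays as in \eqref{eq:match} for all nodes
$i\ge j$. For $i>j$, the arrays are inherited term by term from
\eqref{eq:recursion}, because corresponding terms have the same coefficient and
treat Node~$j$ alike.

For $i=j$, fix $y$. The part of $G_j^\xi$ that contains $j$ and the part of
$P_j^\xi$ that omits $j$ both have mass $R(y)y(m-y)/(m(m-1))$. We may assume
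$1\le y\le m-1$. It suffices to couple a signal process in state $(y-1)/(m-1)$
with a file process in state $y/(m-1)$, both starting at Node~$j+1$, so that
the first selects a subset of what the second selects.

We use subscripts $\mathrm{f}$ and $\mathrm{s}$ for the two processes, and
maintain
\begin{equation}\label{eq:gap}
m_i(\xi_{\mathrm f}-\xi_{\mathrm s})\ge1\quad\text{on arrival at Node }i .
\end{equation}
This holds at $i=j+1$, since $m_{j+1}\ge m_j-1$. The resizing step is biased
upward for files and downward for signals, so
$\Ex Y_{\mathrm f}\ge m_i\xi_{\mathrm f}\ge m_i\xi_{\mathrm s}+1\ge\Ex Y_{\mathrm s}+1$,
conditionally on the present states. Each $Y$ is supported on at most two
consecutive integers. We can therefore realize each as $\lfloor\Ex Y+U\rfloor$
with a common uniform $U\in[0,1)$, which gives
$Y_{\mathrm f}\ge Y_{\mathrm s}+1$.

The file process is now at least as likely to select Node~$i$ as the signal
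process, and we couple the two draws monotonically. If
$Y_{\mathrm f}=Y_{\mathrm s}+1$, the probabilities are equal and the decisions
agree. Otherwise the difference of the white counts is at least two, and it
drops by at most one. In both cases the new states differ by at least
$1/(m_i-1)\ge1/m_{i+1}$. This restores \eqref{eq:gap}.

\emph{Miss probabilities.} Consider the file process started in state $h$, and
let $\xi_j$ be its state on arrival at Node~$j$. The draw gives
$\Ex[1/\xi_{j+1}\mid Y]\le m_j/Y$, and the resizing gives
$\Ex[m_j/Y\mid\xi_j]\le1/\xi_j$. Hence $\Ex[1/\xi_j]\le1/h$ for all $j$. Also,
\[
\Ex[Y\mid\xi_j]=m_j\xi_j+\frac{\operatorname{Var}(R)}{m_j\xi_j},\qquad
\operatorname{Var}(R)\le\frac14 .
\]
Thus $\theta_j=\Ex[Y/m_j-\xi_j]$ lies in $[0,1/(4hm_j^2)]$. It vanishes when
$m_j\xi_j$ is always an integer, which covers the two stated cases. Finally,
\[
\beta_j=\frac{\Ex[m_j-Y]}{m_j-1},\qquad
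\Ex[1-\xi_{j+1}]=\frac{\Ex[m_j-Y]-\beta_j}{m_j-1}=\beta_j\Big(1-\frac1{m_j-1}\Big).
\]
These identities give \eqref{eq:beta}.
\end{proof}

\subsection{Parameter design for Theorems~\ref{thm:region}--\ref{thm:tradeoff}}

\begin{proposition}\label{prop:ach}
Let $\eps\le\eps_0$, and let $(M_k)_k$ have relief vector
$D\in[-\Lb,\Lb]^K$. Then the loads
$M_k+\frac N{N+L}\big(\Phi(D)+O(\kappa)\Lb\big)$ are achievable.
\end{proposition}

\begin{proof}
Order the nodes so that $D$ is nonincreasing. Round each $D_j$ up to a multiple
$D'_j$ of $\kappa\Lb$, and put $\delta_j=D'_j/L$. Then $D'$ takes $O(1/\kappa)$
values, and $\Phi(D')\le\Phi(D)+\kappa\Lb$. Let $z$ maximize $F(D',\cdot)$.
Lemma~\ref{lm:phi} gives $z_j\le4\sigma$ for all $j$. We set
\[
\nu_j=\frac{Z_j+\kappa}{z_j},\qquad m_j=\lceil\nu_j\rceil,\qquad
\tau=\frac{4\sigma}\kappa .
\]
We have $\nu_j-1=(Z_{j+1}+\kappa)/z_j\ge1/\tau$. By \eqref{eq:kkt},
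\begin{equation}\label{eq:jump}
0\le\frac1{\nu_j-1}-\frac1{\nu_{j+1}}=\frac{z_j-z_{j+1}}{Z_{j+1}+\kappa}
\le\delta_j-\delta_{j+1}.
\end{equation}
In particular $m_j\ge2$ and $m_{j+1}\ge m_j-1$, so Lemma~\ref{lm:urn} applies.

If $\delta_j=\delta_{j+1}$, then $m_{j+1}=m_j-1$ and $\beta_{j+1}=\beta_j$. At
each of the other $O(1/\kappa)$ indices, let
$\zeta=1/(m_j-1)-1/m_{j+1}$. Rounding $\nu_{j+1}$ changes its reciprocal by at
most $\tau^2$. Hence $0\le\zeta\le\tau$, and
$\zeta\le\delta_j-\delta_{j+1}+\tau^2$ by \eqref{eq:jump}. From \eqref{eq:beta}
and $\beta_j\le1\le1/h$, we obtain
\[
\beta_{j+1}\ge\beta_j\big(1-\zeta(1+2\tau)\big)-\frac{\tau^2}h
\ge\beta_j(1-\delta_j+\delta_{j+1})-\frac{4\tau^2}h .
\]
Since $1/\nu_1=z_1/(1+\kappa)$, we also have
\[
\beta_1\ge b\Big(1+\frac1{m_1}\Big)-\frac{\tau^2}h
\ge b(1+z_1)-4\kappa s-\frac{2\tau^2}h .
\]
By \eqref{eq:rel}, $\tau^2/(\kappa h)=16\kappa s$. Iterating these inequalities
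and using $z_1=\delta_1-\Phi(D')/L$ gives
\begin{equation}\label{eq:betafinal}
\beta_j\ge b(1+z_1)(1-\delta_1+\delta_j)-O(\kappa s)
\ge b+\frac{D_j-\Phi(D)}{N+L}-O(\kappa s).
\end{equation}

Let every sender use this template with itself deleted. By
Lemma~\ref{lm:scheme}, the load of Node~$j$ divided by $N$ is
$1-(1-L_j/L)\beta_j$. The right-hand side of \eqref{eq:betafinal} is $b+O(s)$,
because $|\Phi(D)|\le2\Lb$. Also $L_j/L\le\sigma\le\kappa$. The normalized load
is therefore at most
\[
h+\frac{L_j-D_j+\Phi(D)}{N+L}+O(\kappa s),
\]
as claimed.
\end{proof}

With Lemma~\ref{lm:phi}, this proves the first half of
Theorem~\ref{thm:region}. The vector $(M_k(t))_k$ has relief vector
$D_k=\max\{L_k,t\}-\Delta(t)$. It satisfies $\Phi(D)=0$, and $|D_k|\le\Lm$
because $0\le\Delta(t)\le\Lm$. This proves achievability in
Theorems~\ref{thm:worst} and~\ref{thm:tradeoff}.

\subsection{Parameter design for Theorem~\ref{thm:silent}}\label{sec:achsilent}

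Put $m'=m-J+1=J-(J-1)/\rho$, so that $\rho m'=K-J+1$. Each sender applies
Lemma~\ref{lm:urn} with the sizes $m,m-1,\dots,m'+1$ at the other $J-1$ active
nodes, followed by the sizes $\rho m',\rho m'-1,\dots,2$ at the silent nodes.
All $\theta_j$ vanish. By \eqref{eq:beta}, the two miss probabilities are
\[
\beta_{\mathrm{active}}=\frac{bm}{m-1},\qquad
\beta_{\mathrm{silent}}=\frac{\rho(m'-1)}{K-J}\,\beta_{\mathrm{active}}
=\frac{J-1}J\,\beta_{\mathrm{active}} .
\]
Lemma~\ref{lm:scheme} now gives every node the same load. Since
$m-J=(J-1)(\rho-1)/\rho$ and $m-1=(J-1)(2\rho-1)/\rho$, this load is
\[
N\Big(1-\frac{b\,(J-1)m}{J(m-1)}\Big)
=N\Big(h+\frac bJ\cdot\frac{\rho-1}{2\rho-1}\Big)=\frac{N(N+\Delta)}{N+L}.
\]

\section{Converse}\label{sec:converse}

Fix any scheme, and measure all entropies in units of $NQB/K$ bits. Let $\Ac$
be the set of nodes that map a uniformly random file, and put
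$\mu_j=M_j/N=\Pr[j\in\Ac]$.

For $j\in\Sc\subseteq[1:K]$, let $V_{j,\Sc}$ consist of the values that
Node~$j$ needs from the files mapped exactly at $\Sc\setminus\{j\}$. Let $V_0$
consist of the remaining values, each of which is already known to the node
that needs it. For a family $\Ec$ of subsets of $[1:K]$, write
$V_\Ec=(V_{j,\Sc}:j\in\Sc\in\Ec)$. With $X=(x_1,\dots,x_K)$, define
\[
f(\Ec)=\Hen(X\mid V_0,V_{\Ec^c}),\qquad
f_k(\Ec)=\Hen(x_k\mid V_0,V_{\Ec^c}).
\]
These functions are nondecreasing, vanish on the empty family, and satisfy
\begin{equation}\label{eq:basic}
f(\Ec)\le\sum_kf_k(\Ec),\qquad f_k(\Ec)\le\ell_k .
\end{equation}
Let $\Nc_j$ be the family of sets that contain $j$.

\begin{lemma}\label{lm:peel}
The function $f$ is submodular. For every $\Ec$ and $j$,
\begin{equation}\label{eq:peel}
f(\Ec)\ge f(\Ec\setminus\Nc_j)+f_j(\Ec)+\Pr[j\notin\Ac,\ \Ac\cup\{j\}\in\Ec].
\end{equation}
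For every probability vector $w$, with the convention $0/0=0$,
\begin{equation}\label{eq:acyclic}
f(\Ec)\ge\Ex\sum_{j\notin\Ac}\frac{w_j}{w(\Ac)+w_j}\,\one[\Ac\cup\{j\}\in\Ec].
\end{equation}
\end{lemma}

\begin{proof}
The values are independent and determine $X$. Hence
\[
f(\Ec)=\Hen(V_\Ec)-\Hen(V_\Ec,V_{\Ec^c}\mid X,V_0)+\Hen(V_{\Ec^c}\mid X,V_0).
\]
As functions of $\Ec$, the three terms are modular, constant and submodular,
respectively.

Let $\Gamma=(V_0,V_{\Ec^c})$. Split $V_{\Ec\cap\Nc_j}$ into the part $V''$
needed by Node~$j$ and the remainder $V'$. The pair $(\Gamma,V')$ contains
every value that Node~$j$ computes locally. It therefore determines $x_j$, and
together with $X$ it determines $V''$. Thus
\[
f(\Ec)-f(\Ec\setminus\Nc_j)=\Imu(X;V'\mid\Gamma)+\Imu(X;V''\mid\Gamma,V')
\ge\Hen(x_j\mid\Gamma)+\Hen(V''),
\]
which is \eqref{eq:peel}.

Inequality \eqref{eq:acyclic} is an averaged acyclic bound. Apply
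\eqref{eq:peel} to the nodes one after another, dropping the terms $f_j$. Each
nonempty $\Sc\in\Ec$ contributes $\Pr[\Ac=\Sc\setminus\{j\}]$, where $j$ is its
first node. Order the nodes by independent exponential clocks of rates $w_j$,
with nodes of rate zero last. A node $j\in\Sc$ with $w_j>0$ is then first in
$\Sc$ with probability $w_j/w(\Sc)$. Taking expectations gives
\eqref{eq:acyclic}.
\end{proof}

For a nonnegative function $\omega$ on the subsets of $[1:K]$, define the
Lov\'asz extension
\[
\hat f(\omega)=\int_0^\infty f(\{\Sc:\omega(\Sc)>t\})\,dt,
\]
and define $\hat f_k$ in the same way. We use two standard facts \cite{Lov}.
First, submodularity implies
$\hat f(\omega+\omega')\le\hat f(\omega)+\hat f(\omega')$. Second, equality
holds when $\omega$ and $\omega'$ are \emph{comonotone}, that is, nonincreasing
along a common ordering of the sets $\Sc$. Integrating \eqref{eq:peel} over the
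level sets of $\omega$ gives
\begin{equation}\label{eq:peelhat}
\hat f(\omega)\ge\hat f(\omega\one_{\Nc_j^c})+\hat f_j(\omega)
+\Ex\big[\one[j\notin\Ac]\,\omega(\Ac\cup\{j\})\big].
\end{equation}

\subsection{The quadratic potential}

Let $z$ be a probability vector. Put $c_j=z([1:j])$, with $c_0=0$, and define
\[
\lambda_j=z_j^2+2z_j(1-c_j),\qquad
y_j(\Sc)=2\int_0^{z_j}\big(h-z(\Sc_{<j})-t\big)^+dt .
\]
Note that $\sum_j\lambda_j=1$, that $\lambda_j\le2z_j(1-c_{j-1})$, and that
\begin{equation}\label{eq:ylower}
y_j(\Sc)\ge z_j\big(2h-2z(\Sc_{<j})-z_j\big).
\end{equation}

\begin{lemma}\label{lm:potential}
Every scheme satisfies
\begin{equation}\label{eq:master}
\sum_j\lambda_j\mu_j+\sum_jz_j^2(1-\mu_j)\ge h+\sum_j\hat f_j(y_j).
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega_j(\Sc)=\big((h-z(\Sc_{\le j}))^+\big)^2$. Then $\omega_0=h^2$ and
\[
\omega_j=(\omega_{j-1}-y_j)+y_j\one_{\Nc_j^c}.
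\]
Both $y_j$ and $\omega_{j-1}-y_j=\big((h-z(\Sc_{<j})-z_j)^+\big)^2$ are
nonnegative, nonincreasing functions of $z(\Sc_{<j})$. They are therefore
comonotone. Using \eqref{eq:peelhat}, subadditivity and
$y_j(\Ac\cup\{j\})=y_j(\Ac)$, we obtain
\[
\hat f(\omega_{j-1})=\hat f(\omega_{j-1}-y_j)+\hat f(y_j)
\ge\hat f(\omega_j)+\hat f_j(y_j)+\Ex\big[\one[j\notin\Ac]\,y_j(\Ac)\big].
\]
We sum over $j$. Since $\hat f(\omega_0)\le h^2\ell=h-h^2$ and
$\hat f(\omega_K)\ge0$,
\begin{equation}\label{eq:telescope}
h-h^2\ge\sum_j\hat f_j(y_j)+\Ex\sum_{j\notin\Ac}y_j(\Ac).
\end{equation}
Expanding $z(\Ac)^2$ shows that
$2\sum_{j\notin\Ac}z_jz(\Ac_{<j})=\lambda(\Ac)-z(\Ac)^2$. By \eqref{eq:ylower},
\[
\sum_{j\notin\Ac}y_j(\Ac)\ge2h(1-z(\Ac))+z(\Ac)^2-\lambda(\Ac)-\sum_{j\notin\Ac}z_j^2
\ge2h-h^2-\lambda(\Ac)-\sum_{j\notin\Ac}z_j^2 .
\]
Substituting this into \eqref{eq:telescope} gives \eqref{eq:master}.
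\end{proof}

The terms $\hat f_j(y_j)$ express that a node gains nothing from its own
message. The next lemma converts them into the individual link constraints.

\begin{lemma}\label{lm:sender}
Let $\eps\le\eps_0$. Suppose that $z_j\le3\sigma$ and $\mu_j\le h+3s$ for all
$j$. Then
\begin{equation}\label{eq:sender}
\sum_j\hat f_j(y_j)\ge\sum_j\lambda_jh\ell_j-O(\kappa s),\qquad
\sum_jz_j^2(1-\mu_j)\le b\sum_jz_j^2+O(\kappa s).
\end{equation}
\end{lemma}

\begin{proof}
We take $\eps_0$ small enough that $6\sigma\le\kappa h$ and $\kappa\le1$.

\emph{Step 1: concentration.} Let $w$ be a probability vector with
$w_j\le6\sigma$ for all $j$, and put $U=(w(\Ac)+6\sigma)/(1+6\sigma)$. Applying
\eqref{eq:acyclic} to the family of all sets gives
\[
\ell\ge\Ex\,\frac{1-w(\Ac)}{w(\Ac)+6\sigma}=\Ex\,\frac1U-1,
\]
that is, $\Ex[h/U]\le1$. The assumption on the loads gives
$\Ex U\le(h+3s+6\sigma)/(1+6\sigma)\le h+9s$. Consequently,
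\[
\Ex\Big[\frac Uh+\frac hU-2\Big]\le\frac{9s}h=9\eps b^2 .
\]
The quantity in brackets is nonnegative, and it is at least $\kappa^2/2$ when
$|U-h|>\kappa h$. Since $|U-w(\Ac)|\le6\sigma\le\kappa h$, Markov's inequality
gives
\begin{equation}\label{eq:conc}
\Pr\big[|w(\Ac)-h|>2\kappa h\big]\le18\kappa^2b^2 .
\end{equation}
Jensen's inequality also gives $\Ex U\ge h$. For $w=z$, this means that
$\sum_jz_j\mu_j\ge h-6s$. Hence
\[
\sum_jz_j^2(h-\mu_j)\le3\sigma\sum_jz_j(h+3s-\mu_j)\le27\sigma s,
\]
which proves the second inequality in \eqref{eq:sender}.

\emph{Step 2: most files are evenly spread.} For $i\in[0:K]$, let
$w^{(i)}=(z+z\one_{[1:i]})/(1+c_i)$. Its entries are at most $6\sigma$, and
\[
z(\Ac_{\le i})=(1+c_i)\,w^{(i)}(\Ac)-z(\Ac).
\]
Outside the events in \eqref{eq:conc} for $z$ and $w^{(i)}$, this is at most
$hc_i+6\kappa h$. For each $n\in[1:\lceil1/\kappa\rceil]$, use this bound at
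the largest $i$ with $c_i\le n\kappa$. Every index $i'$ has one of these
indices $i\ge i'$ with $c_i\le c_{i'}+\kappa$. By the union bound, except with
probability $O(\kappa b^2)$,
\begin{equation}\label{eq:regular}
z(\Ac_{\le i})\le hc_i+7\kappa h\quad\text{for all }i\in[0:K].
\end{equation}

\emph{Step 3: these files use almost all of the link capacity.} Let
\[
\Ec=\{\Sc:\ z(\Sc_{\le i})\le hc_i+8\kappa h\ \text{ for all }i\in[0:K]\}.
\]
If \eqref{eq:regular} holds, then $\Ac\cup\{j\}\in\Ec$ for every $j$. In
particular, $z(\Ac\cup\{j\})\le h(1+8\kappa)$. Now \eqref{eq:acyclic} with
$w=z$, together with $\Ex[1-z(\Ac)]\ge b-3s$, gives
\[
f(\Ec)\ge\frac{b-3s-O(\kappa b^2)}{h(1+8\kappa)}\ge\ell-O(\kappa\ell).
\]
By \eqref{eq:basic}, the numbers $\ell_j-f_j(\Ec)$ are nonnegative and have sum
$O(\kappa\ell)$.

\emph{Step 4: the sender terms.} For $\Sc\in\Ec$, \eqref{eq:ylower} gives
\[
y_j(\Sc)\ge z_j\big(2h(1-c_{j-1})-17\kappa h\big)\ge h\lambda_j-17\kappa hz_j .
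\]
Since $f_j$ is nonnegative and nondecreasing,
$\hat f_j(y_j)\ge(h\lambda_j-17\kappa hz_j)f_j(\Ec)$. We sum over $j$ and use
Step~3 and $\lambda_j\le2z_j\le6\sigma$:
\[
\sum_j\hat f_j(y_j)\ge\sum_jh\lambda_j\ell_j-O(\kappa h\sigma\ell).
\]
Since $h\sigma\ell=s$, the proof is complete.
\end{proof}

\subsection{Converse proof of Theorems~\ref{thm:region} and~\ref{thm:worst}}

\begin{proposition}\label{prop:conv}
There is an absolute constant $C_1$ with the following property. Let
$\eps\le\eps_0$, and let a scheme have relief vector $D$ with $D_k\ge-2\Lb$ for
all $k$. Then $F(D,z)\le C_1\kappa\Lb$ for every probability vector $z$ whose
entries are at most $3\sigma$.
\end{proposition}

\begin{proof}
Order the nodes so that $D$ is nonincreasing. Then
\begin{equation}\label{eq:linear}
\sum_{i,j}z_iz_j\max\{D_i,D_j\}=\sum_j\lambda_jD_j .
\end{equation}
By \eqref{eq:relief}, $\mu_j=h+h\ell_j-D_j/(N+L)\le h+3s$.
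Lemmas~\ref{lm:potential} and~\ref{lm:sender} therefore give
\[
\frac1{N+L}\sum_j\lambda_jD_j=h+\sum_j\lambda_jh\ell_j-\sum_j\lambda_j\mu_j
\le b\sum_jz_j^2+O(\kappa s).
\]
Multiplying by $N+L$ proves the claim.
\end{proof}

We choose $C>C_1$ in \eqref{eq:eps}, and large enough for
Proposition~\ref{prop:ach}.

For Theorem~\ref{thm:region}, suppose that \eqref{eq:eig} fails. By
Lemma~\ref{lm:phi}, $F(D,z)>0$ for some $z$ with entries at most $3\sigma$. If
$(M_k-e)_k$ were achievable, there would be schemes whose relief vectors, after
division by $T$, are at least $D+C\kappa\Lb-\eta$ in every coordinate, for
arbitrarily small $\eta$. This contradicts Proposition~\ref{prop:conv}.

For Theorem~\ref{thm:worst}, consider a scheme with
$\Mwtn=N(N+\Delta')/(N+L)$ and $\Delta'\le\Delta$. Its relief vector satisfies
$D_k\ge L_k-\Delta'\ge-\Lm$. Let $z$ be the maximizer that defines $\Delta$.
Its entries are at most $2\sigma$, by Lemma~\ref{lm:phi}. Hence
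$\Delta-\Delta'\le F(D,z)\le C_1\kappa\Lm$, as required.

\subsection{Converse proof of Theorem~\ref{thm:silent}}\label{sec:convsilent}

By adding files that the nodes ignore, we may assume that every node maps
exactly $\Mwtn$ files. Put $\beta=1-\Mwtn/N$. We may assume $\beta>0$. Let
$J'=K-J$ and $\rho=K/J$; here $\rho$ need not be an integer. Let
$\alpha=\alpha(\Sc)$ be the number of active nodes in $\Sc$. For $u\ge0$,
define
\[
\gamma(\Sc)=\big((u-\rho(\alpha-1))^+\big)^2,\qquad
\varphi(\Sc)=2\rho\int_0^1\big(u-\rho(\alpha-1)t\big)^+dt .
\]
Both functions are nonincreasing in $\alpha$. They satisfy
\begin{equation}\label{eq:gammaphi}
\gamma+(J-1)\varphi=u^2+(J-\alpha)\varphi,\qquad
\varphi\ge\rho\big(2u-\rho(\alpha-1)\big).
\end{equation}

Let $I$ and $I'$ be the numbers of active and silent nodes outside $\Ac$. Sum
\eqref{eq:peelhat}, with $\omega=\varphi$, over the active nodes. Silent nodes
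have $f_k=0$, so the terms $\hat f_j(\varphi)$ add up to at least
$\hat f(\varphi)$. Subadditivity and \eqref{eq:gammaphi} give
\[
(J-1)\hat f(\varphi)\ge\hat f\big((J-\alpha)\varphi\big)
+\Ex\big[\rho I\big(2u-\rho(J-I)\big)\big].
\]
On the other hand, $\gamma$ and $\varphi$ are comonotone. The identity in
\eqref{eq:gammaphi} therefore gives
\[
\hat f(\gamma)+(J-1)\hat f(\varphi)\le u^2\ell+\hat f\big((J-\alpha)\varphi\big).
\]
Next, integrate \eqref{eq:acyclic} over the level sets of $\gamma$, with $w$
uniform on the silent nodes. Using $(x^+)^2/n\ge2x-n$ for $n>0$, we get
\[
\hat f(\gamma)\ge\Ex\,\frac{I'\gamma(\Ac)}{J'-I'+1}
\ge\Ex\big[I'\big(2u-2\rho(J-I-1)-(J'-I'+1)\big)\big].
\]
With $Y=\rho I+I'$, the last three inequalities combine to
\[
u^2\ell\ge\Ex\big[2uY+Y^2-\rho^2JI-(2\rho(J-1)+J'+1)I'\big].
\]
We have $\Ex I=J\beta$ and $\Ex I'=J'\beta$. Thus $\Ex Y=Z\beta$, where
$Z=K+J'=J(2\rho-1)$. Since $\Ex Y^2\ge(\Ex Y)^2$,
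\[
u^2\ell\ge2uZ\beta+Z^2\beta^2-\beta\Big(Z^2-\frac{ZJ'}J\Big).
\]
Choose $u=Z\beta/\ell$ and divide by $Z^2\beta$. The result is
$\beta(1+1/\ell)\le1-J'/(JZ)=1-\Delta/L$, which is \eqref{eq:silent}.

\section{Proof of the tradeoff between $\Mt$ and $\Mwt$}\label{sec:tradeoff}

\subsection{Converse proof of Theorem~\ref{thm:tradeoff}}

We use \cite[Lemma~1]{LMYA} in the entropy form in which it is proved there. In
our units it states that $\Hen(X)\ge\Ex[(K-|\Ac|)/|\Ac|]$. By Jensen's
inequality, every scheme has $\Mtn\ge KN^2/(N+L)=\Sigma(\Lm)$. If
$\Mwtn\ge W(\Lm)-e$, we can therefore take $t=\Lm$.

Otherwise, recall that $\Mwtn\ge W(0)-e$ by the converse of
Theorem~\ref{thm:worst}. Since $W$ is continuous, there is a $t$ with
$\Mwtn=W(t)-e$. Suppose, for a contradiction, that $\Mtn<\Sigma(t)-Ke$. Let $D$
be the relief vector of the scheme, and put $E_k=D_k+\Delta(t)-C\kappa\Lm$. Our
two assumptions give
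\begin{equation}\label{eq:major}
E_k\ge L_k\ \text{ for all }k,\qquad \sum_kE_k>\sum_k\max\{L_k,t\}.
\end{equation}
In particular $D_k\ge-\Lm$, so Proposition~\ref{prop:conv} applies.

Write $E_{(j)}$ and $L_{(j)}$ for the entries in nonincreasing order. Then
$E_{(j)}\ge L_{(j)}$. We claim that
\begin{equation}\label{eq:partial}
\sum_{j\le i}E_{(j)}\ge\sum_{j\le i}\max\{L_{(j)},t\}\quad\text{for all }i .
\end{equation}
If $E_{(i)}\ge t$, this holds term by term. If $E_{(i)}<t$, then
$E_{(j)}<\max\{L_{(j)},t\}$ for every $j>i$, and the claim follows from the
total in \eqref{eq:major}.

Let $z$ be the maximizer for the vector $(\max\{L_{(j)},t\})_j$. By
Lemma~\ref{lm:phi}, $z$ is nonincreasing and $z_1\le2\sigma$. The weights
$\lambda_j$ are then nonincreasing too. Summation by parts and
\eqref{eq:partial} give
$\sum_j\lambda_jE_{(j)}\ge\sum_j\lambda_j\max\{L_{(j)},t\}$.

Let $z'$ assign $z_j$ to the node with the $j$th largest entry of $E$. By
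\eqref{eq:linear}, $F(E,z')\ge\Delta(t)$. This means that
$F(D,z')\ge C\kappa\Lm$, which contradicts Proposition~\ref{prop:conv}. The
converse thus holds for every scheme. It extends to achievable vectors because
$[0,\Lm]$ is compact and $W$ and $\Sigma$ are continuous. \qed

\subsection{Proof of Corollary~\ref{cor:conflict}}

Here the implied constants may depend on the fixed system, to which $K$, $\Lm$
and $\Delta(\cdot)$ refer. The recursion in \eqref{eq:kkt} shows that the
maximizer of the enlarged system at level $t/n$ consists of $n$ copies of each
$z_j/n$. The corresponding value is $\Delta(t)/n$. In the enlarged system,
$\eps=O(1/n)$ and $e=O(n^{-5/4})$.

Suppose that both minima are attained together for infinitely many $n$. Compare
the converse of Theorem~\ref{thm:tradeoff} with its achievability part at the
two ends of the curve. We obtain levels $t_n\in[0,\Lm]$ such that
\[
\Delta(t_n)\le\Delta(0)+O(n^{-1/4}),\qquad
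K\Delta(t_n)-\sum_k(t_n-L_k)^+\le O(n^{-1/4}).
\]
A limit point $t$ satisfies
\[
\Delta(t)\le\Delta(0),\qquad
\Delta(t)\le\frac1K\sum_k\max\{L_k,t\}-\frac LK .
\]
The uniform choice of $z$ violates the second inequality unless all the numbers
$\max\{L_k,t\}$ are equal. Hence $t=\Lm$, and the first inequality becomes
$\Delta(0)\ge\Lm-L/K$. By \eqref{eq:kkt}, the maximizer for $\Delta(0)$ has
largest entry at most $1/K$, so it is uniform. The first identity in
\eqref{eq:kkt} then forces all $L_k$ to be equal, a contradiction. \qed

\section{Conclusion}\label{sec:conclusion}

For a large number of files and small individual links, we determined the
minimum worst-case computation load, its tradeoff with the total load, and the
region of nearly balanced loads. The error per node is an $O(\eps^{1/4})$
fraction of $N\Lb/(N+L)$, where $\Lb=\Lm$ for the first two results. To this
accuracy, XOR coding with separate batches for the senders is optimal among all
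codes. For equal active links and silent nodes, the formula for the worst-case
load is always a lower bound, and it is exact under the divisibility conditions
of Theorem~\ref{thm:silent}. The exact loads for general finite systems, the
best exponent of $\eps$, and the number of files needed to approach these
limits remain open.

\begin{thebibliography}{99}

\bibitem{DG} J.~Dean and S.~Ghemawat, ``MapReduce: Simplified data processing
on large clusters,'' in \emph{Proc. OSDI}, 2004.

\bibitem{LMYA} S.~Li, M.~A. Maddah-Ali, Q.~Yu, and A.~S. Avestimehr, ``A
fundamental tradeoff between computation and communication in distributed
computing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~1, 2018,
arXiv:1604.07086.

\bibitem{SLC} N.~Shakya, F.~Li, and J.~Chen, ``Distributed computing with
heterogeneous communication constraints: The worst-case computation load and
proof by contradiction,'' arXiv:1802.00413, 2018.

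\bibitem{KWA} M.~Kiamari, C.~Wang, and A.~S. Avestimehr, ``On heterogeneous
coded distributed computing,'' arXiv:1709.00196, 2017.

\bibitem{IZYd2d} A.~M. Ibrahim, A.~A. Zewail, and A.~Yener, ``Device-to-device
coded caching with distinct cache sizes,'' arXiv:1903.08142, 2019.

\bibitem{XT} F.~Xu and M.~Tao, ``Heterogeneous coded distributed computing:
Joint design of file allocation and function assignment,'' arXiv:1908.06715,
2019.

\bibitem{WCJ} N.~Woolsey, R.-R. Chen, and M.~Ji, ``A new combinatorial coded
design for heterogeneous distributed computing,'' arXiv:2007.11116, 2020.

\bibitem{TS} A.~Tebbi and C.~W. Sung, ``Coded caching in partially cooperative
D2D communication networks,'' arXiv:1709.06281, 2017.

\bibitem{UNR} Rashid Ummer N.T., K.~K.~K. Namboodiri, and B.~S. Rajan, ``A
novel coded caching scheme for partially cooperative device-to-device
networks,'' arXiv:2509.02532, 2025.

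\bibitem{MN} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,''
\emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2856--2867, 2014.

\bibitem{JCM} M.~Ji, G.~Caire, and A.~F. Molisch, ``Fundamental limits of
caching in wireless D2D networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~62,
no.~2, pp.~849--869, 2016.

\bibitem{IZY} A.~M. Ibrahim, A.~A. Zewail, and A.~Yener, ``Coded caching for
heterogeneous systems: An optimization perspective,'' arXiv:1810.08187, 2018.

\bibitem{BBJK} Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding
with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011.

\bibitem{WTP} K.~Wan, D.~Tuninetti, and P.~Piantanida, ``An index coding
approach to caching with uncoded cache placement,'' arXiv:2001.04810, 2020.

\bibitem{YMA} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``The exact
rate-memory tradeoff for caching with uncoded prefetching,'' arXiv:1609.07817,
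2016.

\bibitem{BKL} A.~Blasiak, R.~Kleinberg, and E.~Lubetzky, ``Index coding via
linear programming,'' arXiv:1004.1379, 2010.

\bibitem{LS} Y.~Liu and P.~Sadeghi, ``Generalized alignment chain: Improved
converse results for index coding,'' arXiv:1901.09183, 2019.

\bibitem{Lov} L.~Lov\'asz, ``Submodular functions and convexity,'' in
\emph{Mathematical Programming: The State of the Art}, Springer, 1983,
pp.~235--257.

\end{thebibliography}

\end{document}
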